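# On the Properties of the Jacobian That Single-Rank Updates Can Inherit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which constraints on the Jacobian of a real system of $N\ge2$ equations can be maintained by a single-rank update method. A compact convex set of matrices can be preserved exactly when it is a matrix ball $\{C+LZR:\|Z\|_2\le1\}$ or its members differ by rank at most one. Among open convex cones of nonsingular matrices, only the matrices with positive definite symmetric part can be preserved, up to a fixed factor. We also consider deterministic methods with unit steps, started from an arbitrary nonsingular exact Jacobian. Their worst-case drift can be held to that of the Jacobian only in Euclidean norms, and in the $l_p$ norm the least possible loss factor has order $N^{|1-2/p|}$.

## 1. Introduction.

A single-rank method for a system $F(x)=0$ with Jacobian $J$ generates points and matrices by

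$$x_{n+1}=x_n-\gamma_nB_n^{-1}F(x_n),\tag{1}$$

$$B_{n+1}=B_n+(y_n-B_ns_n)v_n^T,\qquad v_n^Ts_n=1,\tag{2}$$

where $s_n=x_{n+1}-x_n$ and $y_n=F(x_{n+1})-F(x_n)$. Broyden [1] takes $v_n$ parallel to $s_n$. For this choice, the $l_2$ norm, and a Jacobian with Lipschitz constant $K$, Dennis [5] proved that

$$\|B_n-J(x_n)\|\le\|B_0-J(x_0)\|+\tfrac32K\sum_{j<n}\|s_j\|.\tag{3}$$

He noticed that his theory of Newton-like methods wanted the distance from $x_0$ in place of the length of the path, and that the triangle inequality points the wrong way. The Jacobian itself has no such defect, since it stays near $J(x_0)$ as long as the iterates stay near $x_0$. This suggests a question about the whole class (2). *If all the Jacobians lie in a known set, can $v_n$ be chosen so that all the $B_n$ lie in that set too, however long the path?*

We know of no earlier treatment of this question. The convergence theory that grew from (3), from [2] to the explicit rates of [11], controls $B_n$ by accumulating errors. Constraints such as symmetry, sparsity and bounds on entries are imposed by projection [4], [6], with corrections that are generally not of rank one. Jiang and Mokhtari [8] control monotonicity and norm by giving up the secant equation and using an approximate separation oracle.

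The closest rigidity result is the Blaschke–Kakutani theorem [9], recently localized in [7]. In one form, it says that a norm in dimension at least three is Euclidean if every line is the kernel of a projection of norm one. This limits the argument behind (3), which rests on $\|I-s_nv_n^T\|=1$. However, it concerns only the norm of the domain, fails in the plane, and does not cover a $v_n$ that exploits $B_n$ and $y_n$.

Section 2 treats matrices of order two. Section 3 answers the question for all compact convex sets and all open convex sets of nonsingular matrices. Section 4 fixes $B_0=J(x_0)$ and $\gamma_n=1$, and measures what every deterministic method must lose in a non-Euclidean norm. The positive statements all come from one elementary construction; the substance of the paper is in the converses.

## 2. Hereditary Sets.

Throughout, $N\ge2$, and $|\cdot|$ denotes the $l_2$ norm of a vector or the spectral norm of a matrix. For a set $\mathcal C$ of matrices, $\mathcal Cs=\{Bs:B\in\mathcal C\}$.

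*Definition.* Two matrices are *adjacent* if their difference has rank at most one. A nonempty set $\mathcal C$ is

- *hereditary* if, for all $B,J\in\mathcal C$ and all $s$, some $B'\in\mathcal C$ adjacent to $B$ satisfies $B's=Js$;
- *linked* if, for all $J,J'\in\mathcal C$ and all $s,s'$, there are adjacent $B,B'\in\mathcal C$ with $Bs=Js$ and $B's'=J's'$;
- *thin* if any two of its members are adjacent;
- a *matrix ball* if $\mathcal C=\{C+LZR:|Z|\le1\}$ for some square matrices $C,L,R$, possibly singular.

If $Js\ne Bs$, the matrix $B'$ in the first item must have the form $B+(Js-Bs)v^T$ with $v^Ts=1$. If $Js=Bs$, we may take $B'=B$.

Heredity is the property our question asks for. Suppose that a convex set $\mathcal C$ contains $B_0$ and all the Jacobians. Then $y_n\in\mathcal Cs_n$, so heredity lets us keep every $B_n$ in $\mathcal C$. Conversely, suppose that heredity fails at $(B,J,s)$ with $B$ nonsingular. Take $F(x)=Jx-Bs$, $x_0=0$ and $B_0=B$. Then $B_1\notin\mathcal C$ for every $v_0$ and every $\gamma_0\ne0$.

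Thin sets are hereditary, with $B'=J$. Both heredity and linkedness are preserved by the maps $B\mapsto C+U^TBS$, where $U$ and $S$ may be rectangular.

**LEMMA 1.** *Let $|W|\le\rho$, $|z|\le\rho|s|$ and $z\ne Ws$, and put $g=\rho^2s-W^Tz$. Then $g^Ts>0$, and*

$$W'=W+(z-Ws)g^T/g^Ts$$

*satisfies $W's=z$ and $|W'|\le\rho$. Consequently every matrix ball is hereditary.*

*Proof.* We have $2g^Ts\ge|z-Ws|^2>0$. Write any $x$ as $ts+x'$ with $g^Tx'=0$. Then $W'x=tz+Wx'$, and

$$\rho^2|x|^2-|W'x|^2=t^2(\rho^2|s|^2-|z|^2)+(\rho^2|x'|^2-|Wx'|^2)\ge0.$$

A matrix ball is the image of the unit ball under a map that preserves heredity. ∎

We claim no priority for this formula. Read on graphs, it is the analogue for an indefinite metric of the greedy subspace correction of [12]. For isometries it reduces to a Householder reflection.

For a compact set $\mathcal C$, put

$$h(u,s)=\max_{B\in\mathcal C}u^TBs.$$

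We call $h$ *round* if $h(u,s)=u^TCs+|L^Tu|\,|Rs|$ for some $C,L,R$, as it is for a matrix ball. The next lemma is the heart of the paper. Its proof is modeled on the classical fact that a doubly ruled surface is a quadric.

**LEMMA 2.** *Let $\mathcal C$ be a compact set of $2\times2$ matrices whose convex hull $\mathcal K$ has an interior point. If $\mathcal C$ is hereditary, or if $\mathcal C$ is convex and linked, then $h$ is round.*

*Proof.* Translate so that $0$ is interior to $\mathcal K$. Then $0$ is interior to $\mathcal Kt$ for every $t\ne0$. Call $A\in\mathcal K$ a *ruling* if $At$ is a boundary point of $\mathcal Kt$ for every $t\neq0$. The rulings form a compact set of nonsingular matrices. Divide it into compact sets $\mathcal R_+$ and $\mathcal R_-$ according to the sign of the determinant.

*Step 1.* We show that

$$\operatorname{conv}(\mathcal R_+s)=\mathcal Ks=\operatorname{conv}(\mathcal R_-s)\quad\text{for all }s.\tag{4}$$

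The function $h$ is locally Lipschitz, and hence differentiable on a dense set. Fix a point $(u,s)$ of differentiability with $u,s\ne0$, and put

$$z=\nabla_uh,\qquad w=\nabla_sh,\qquad\mathcal F=\{A\in\mathcal K:u^TAs=h(u,s)\}.$$

For $A\in\mathcal F$, the nonnegative function $h(u',s')-u'^TAs'$ vanishes at $(u,s)$. Therefore $As=z$ and $A^Tu=w$. It follows that $\mathcal F$ is a segment $[A_-,A_+]$, where $A_+-A_-$ is a nonnegative multiple of the adjugate $D$ of $su^T$. For every $X$,

$$\det(X+\theta D)=\det X+\theta\,u^TXs.\tag{5}$$

Let $t\neq0$ and let $y$ be a boundary point of $\mathcal Kt$. We claim that *there are adjacent $A\in\mathcal F$ and $B\in\mathcal K$ with $Bt=y$.* Note that $z\in\mathcal Cs$, and that any $A\in\mathcal K$ with $As=z$ belongs to $\mathcal F$. This proves the claim when $\mathcal C$ is convex and linked.

Suppose instead that $\mathcal C$ is hereditary. For $B\in\mathcal K$, (5) shows that $\det(A-B)$ is affine and nondecreasing as $A$ moves from $A_-$ to $A_+$. Thus $B$ is adjacent to a member of $\mathcal F$ if and only if

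$$\det(A_--B)\le0\le\det(A_+-B).\tag{6}$$

By heredity, every $B\in\mathcal C$ satisfies (6). As a boundary point of the plane set $\operatorname{conv}(\mathcal Ct)$, the point $y$ lies on a segment $[B't,B''t]$ with $B',B''\in\mathcal C$. By heredity again, we may take $B'$ and $B''$ adjacent. Both determinants in (6) are then affine on $[B',B'']$, so (6) holds on this whole segment. The claim follows.

We deduce that

$$\mathcal Ft=\{y\in\mathcal Kt:u^Ty=w^Tt\}.\tag{7}$$

The right side is a segment containing the left. Let $y$ be one of its endpoints, and take $A,B$ from the claim. Then $u^T(A-B)t=0$. Since $A-B$ has rank at most one, either $(A-B)t=0$ or $u^T(A-B)=0$. In the first case $y=At$, and in the second $B\in\mathcal F$. Either way $y\in\mathcal Ft$, which proves (7).

By (7), $[A_-t,A_+t]$ is the entire intersection of $\mathcal Kt$ with a line. Hence $A_-$ and $A_+$ are rulings. Taking $w^Tt=0$ in (7), we see that $\mathcal F$ contains a singular matrix. So (5) gives $\det A_-<0<\det A_+$.

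Thus $h(u,s)$ is the maximum of $u^TAs$ over each of $\mathcal R_+$ and $\mathcal R_-$. By continuity this holds for all $(u,s)$, and (4) follows.

*Step 2.* Let $A\in\mathcal R_+$ and $A'\in\mathcal R_-$. The matrix $A^{-1}A'$ has negative determinant, so $A't=\lambda At$ for some $t\ne0$ and $\lambda>0$. A ray from $0$ meets the boundary of $\mathcal Kt$ only once, so $\lambda=1$. Hence

$$\det(A-A')=0\qquad(A\in\mathcal R_+,\ A'\in\mathcal R_-).\tag{8}$$

*Step 3.* The determinant is a nondegenerate quadratic form on the four-dimensional space of matrices. Let $V_\pm$ be the span of the differences of members of $\mathcal R_\pm$. Taking differences in (8), first in $A$ and then in $A'$, shows that $V_+$ and $V_-$ are orthogonal for this form. So $\dim V_++\dim V_-\le4$.

By (4), $V_\pm s=\mathbb R^2$ for every $s\neq0$. Both spaces therefore have dimension two, and their nonzero members are nonsingular.

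If $P,Q$ is a basis of $V_+$, then $P^{-1}Q$ has no real eigenvalue. Identify $\mathbb R^2$ with $\mathbb C$. After multiplying on the left and right by fixed nonsingular matrices, we may assume that $V_+$ consists of the maps $s\mapsto\alpha s$, $\alpha\in\mathbb C$. The determinant of $s\mapsto\alpha s+\beta\bar s$ is $|\alpha|^2-|\beta|^2$, so $V_-$ consists of the maps $s\mapsto\beta\bar s$.

These spaces are complementary, so the affine hulls of $\mathcal R_+$ and $\mathcal R_-$ meet. Translate their common point to $0$. Then (4) reads

$$\mathcal Ks=\Omega_+s=\Omega_-\bar s$$

for two compact convex sets $\Omega_\pm\subset\mathbb C$. Since $s$ is arbitrary, $\Omega_+$ is invariant under rotations. It is a disc about $0$ of some radius $r$, and $h(u,s)=r|u||s|$. Undoing the transformations shows that the original $h$ is round. ∎

**LEMMA 3.** *If a compact hereditary set $\mathcal C$ of $2\times2$ matrices is not thin, then its convex hull has an interior point.*

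*Proof.* Otherwise $\operatorname{tr}(GB)$ is constant on $\mathcal C$ for some $G\ne0$. Take any $B,J\in\mathcal C$ for which $A=J-B$ is nonsingular. The matrix $T=GA$ is nonzero and has trace zero. For each unit vector $s$, heredity gives $v=v(s)$ with $B+Asv^T\in\mathcal C$. The vectors $v(s)$ are bounded, and

$$v^Ts=1,\qquad v^TTs=0.$$

If $\det T<0$, a real eigenvector of $T$ contradicts these equations. If $\det T=0$, then $T$ is nilpotent, with range and kernel spanned by one unit vector $e$. For $s\ne\pm e$ we obtain $v^T(s-e)=1$, which contradicts boundedness as $s\to e$. Hence $\det(GA)>0$ for every nonsingular difference $A$ of members of $\mathcal C$.

Now take unit vectors $s_1$ and $s_2=Ts_1/|Ts_1|$, and put $v_i=v(s_i)$. Since $T^2=-(\det T)I$, we have $v_1^Ts_2=v_2^Ts_1=0$. So $s_1v_1^T-s_2v_2^T$ has eigenvalues $\pm1$. Then $A(s_1v_1^T-s_2v_2^T)$ is a difference of members of $\mathcal C$ with determinant $-\det A$, a contradiction. ∎

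## 3. The Classification.

Matrices are now $N\times N$. A *compression* of $\mathcal C$ is a set $U^T\mathcal CS$, where $U$ and $S$ are $N\times2$.

**LEMMA 4.** *Let $\mathcal C$ be compact. If the function $h$ of $U^T\mathcal CS$ is round for a dense set of pairs $(U,S)$, then the function $h$ of $\mathcal C$ is round.*

*Proof.* Put

$$h_0(u,s)=\tfrac12\big(h(u,s)+h(-u,s)\big),\qquad h_1=h-h_0.$$

The function belonging to a compression is $(a,b)\mapsto h(Ua,Sb)$. Take $U=(u,u')$ and $S=(s,s')$ in the dense set. On these vectors, $h_1$ is additive in each variable, $h_0^2$ obeys the parallelogram law in each variable, and

$$h_0(u,s)h_0(u',s')=h_0(u,s')h_0(u',s).$$

By continuity these identities hold for all vectors. So $h_1$ is bilinear. Unless $h_0\equiv0$, choose $u',s'$ with $h_0(u',s')=1$. Then $h_0(u,s)=h_0(u,s')h_0(u',s)$. The two factors are seminorms obeying the parallelogram law, so they have the forms $|L^Tu|$ and $|Rs|$. ∎

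**THEOREM 1.** *A compact hereditary set is either thin or has a matrix ball as its convex hull. In particular, a nonempty compact convex set is hereditary if and only if it is thin or is a matrix ball.*

*Proof.* Sufficiency was shown in Section 2. Let $\mathcal C$ be compact and hereditary, and suppose that some difference $D$ of its members has rank at least two. The polynomial $\det(U^TDS)$ is nonzero on a dense set, and the corresponding compressions are hereditary and not thin. By Lemmas 3, 2 and 4, $h$ is round.

Translate and change bases so that $C=0$ and $L,R$ are coordinate projections, of ranks $m$ and $k$. The members of $\mathcal C$ then vanish outside an $m\times k$ block. We may thus regard $\mathcal C$ as a hereditary set of $m\times k$ contractions with $h(u,s)=|u||s|$. In particular, any unit vector $s$ is mapped to any unit vector $z$ by some member of $\mathcal C$. For a contraction $B$ and unit vectors $s,z$, the equations $Bs=z$ and $B^Tz=s$ are equivalent.

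Let $l=\min(m,k)$, and let $s_1,\dots,s_l$ and $z_1,\dots,z_l$ be orthonormal systems. Suppose that $B\in\mathcal C$ satisfies $Bs_i=z_i$ for $i<j$. Choose an adjacent $B'\in\mathcal C$ with $B's_j=z_j$. For $i<j$,

$$z_j^T(B'-B)s_i=s_j^Ts_i-z_j^Tz_i=0.$$

So either $(B'-B)s_i=0$ for all $i<j$, or $z_j^T(B'-B)=0$. In the first case $B'$ maps $s_i$ to $z_i$ for all $i\le j$, and in the second case $B$ does.

By induction some $B\in\mathcal C$ has $Bs_i=z_i$ and $B^Tz_i=s_i$ for all $i\le l$. One of the systems is a basis, so $B=\sum z_is_i^T$. By the singular value decomposition, every contraction is a convex combination of such matrices. ∎

The convex hull is needed in the first assertion, since Householder reflections make the orthogonal group hereditary.

A matrix ball that is not thin has infinitely many extreme points, has segments in its relative boundary, and contains nonsymmetric matrices. So, apart from thin sets, no polytope, no Frobenius ball and no compact set of symmetric matrices is hereditary.

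The natural set for strongly monotone Lipschitz systems,

$$\{B:B+B^T\succeq2\alpha I,\ |B|\le\beta\},\qquad0\le\alpha<\beta,$$

is not hereditary either. Indeed, adding small skew matrices to $\alpha I$ shows that $\mathcal Cs$ has a proper face containing a segment. For a matrix ball, $\mathcal Cs$ is a possibly degenerate ellipsoid.

Dennis [5, Theorem 6] determined when one update produces a singular matrix. The next theorem finds all open convex sets, bounded or not, by which singularity can be excluded permanently.

**THEOREM 2.** *A nonempty open convex set $\mathcal C$ of nonsingular matrices is hereditary if and only if*

$$\mathcal C=\{B:\Theta(s,Bs)>0\text{ for all }s\ne0\}\tag{9}$$

*for a quadratic form $\Theta$ on $\mathbb R^N\times\mathbb R^N$ of signature $(N,N)$ with $\Theta(0,y)\le0$ for all $y$.*

*Proof.* Assume (9). Let $B,J\in\mathcal C$ and $s\ne0$, and put $p=(s,Js)$. The form is positive definite on the graph $\Gamma$ of $B$, and so is negative definite on its $\Theta$-orthogonal complement. Since $\Theta(p)>0$, the space $\Gamma\cap p^\perp$ has dimension $N-1$. The form is positive definite on $\mathbb Rp\oplus(\Gamma\cap p^\perp)$, so this space contains no nonzero vector $(0,y)$. It is therefore the graph of the required $B'$.

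Conversely, let $\mathcal C$ be hereditary. Choose $B_*$ and $r>0$ so that $B_*+X\in\mathcal C$ for $|X|<r$. By convexity, $B+B_*+X$ is nonsingular for all such $X$ and all $B\in\mathcal C$. Hence the open set

$$\mathcal D=\{(B+B_*)^{-1}:B\in\mathcal C\}$$

is bounded. Inversion preserves adjacency and reverses the secant equation, so $\mathcal D$ is hereditary. By compactness its closure is hereditary too. By Theorem 1, its closed convex hull is a matrix ball, with $L$ and $R$ nonsingular because $\mathcal D$ is open.

For $x\ne0$ the open set $\mathcal Dx$ is convex. To see this, use heredity to write any two of its points as $Hx$ and $H'x$, with $H,H'\in\mathcal D$ adjacent. The segment $[H^{-1},H'^{-1}]$ lies in $\mathcal C+B_*$, and by the Sherman–Morrison formula its inverses cover $[H,H']$. Consequently

$$\mathcal Dx=\{s:|L^{-1}(s-Cx)|<|Rx|\}.$$

Put $x=y+B_*s$ and $\Theta(s,y)=|Rx|^2-|L^{-1}(s-Cx)|^2$. This form has signature $(N,N)$, and

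$$\Theta(s,y)>0\iff s\ne0\text{ and }y\in\mathcal Cs.\tag{10}$$

In particular $\Theta(0,y)\le0$.

It remains to show that a matrix $A$ with $As\in\mathcal Cs$ for all $s$ belongs to $\mathcal C$. If not, $[B_*,A]$ contains a boundary point $B$ of $\mathcal C$, and $Bs\in\mathcal Cs$ for all $s$ by convexity. Choose $G\ne0$ with $\operatorname{tr}G(B'-B)\le0$ for all $B'\in\mathcal C$, and choose $a$ with $s=Ga\ne0$.

Since $\mathcal Cs$ is open, there is an $\epsilon>0$ such that $B's+\epsilon a\in\mathcal Cs$ for all $B'\in\mathcal C$ near $B$. Heredity gives $B'+\epsilon av^T\in\mathcal C$ with $v^TGa=1$. Hence $\operatorname{tr}G(B'-B)+\epsilon\le0$, which is false for $B'$ close enough to $B$. ∎

**COROLLARY.** *A nonempty open convex cone of nonsingular matrices is hereditary if and only if it equals $\{B:TB+(TB)^T\text{ is positive definite}\}$ for a nonsingular $T$.*

*Proof.* For sufficiency take $\Theta=s^TTy$. For necessity, write the form in (10) as $\Theta_1(s)+s^TTy+\Theta_2(y)$. By (10) and nonsingularity, $\Theta_1\le0$ and $\Theta_2\le0$.

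If $\Theta(s,y)>0$, then $\Theta(s,ty)>0$ for all $t>0$. Letting $t$ tend to $0$ and to $\infty$ gives $\Theta_1(s)=\Theta_2(y)=0$. Both forms vanish on open sets, and so vanish identically. Finally, $T$ is nonsingular because $\Theta$ is nondegenerate. ∎

For example, strict row diagonal dominance with a positive diagonal defines a polyhedral cone, so no single-rank method always preserves it.

## 4. The Choice of Norm.

Heredity must hold at every $B\in\mathcal C$. A method that starts at the center of a ball and remembers its past might hope to avoid the bad matrices. We show that, for balls of an induced norm, it cannot.

Fix a norm on the domain and a norm on the range of $F$. Write $\|\cdot\|$ for both and for the induced matrix norm, and $\|\cdot\|_*$ for the dual norms.

*Definition.* A problem $(F,x_0,\rho)$ is *admissible* if $F$ is $C^\infty$ on $\mathbb R^N$, $B_0=J(x_0)$ is nonsingular, and $\|J(x)-B_0\|\le\rho$ for all $x$. A *method* is any deterministic rule that selects $v_n$ from $B_0$, $\rho$ and the pairs $(x_j,F(x_j))$, $j\le n+1$. It is run with $\gamma_n=1$, and stops at a root or a singular $B_n$. Let $\Delta$ be the infimum of the numbers $c$ for which some method satisfies

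$$\|B_n-B_0\|\le c\rho$$

throughout its run on every admissible problem.

We write $W_n=B_n-B_0$. With unit steps, (2) becomes $W_{n+1}=W_n+F(x_{n+1})v_n^T$. The next lemma allows us to choose function values during a run and to find $F$ afterwards.

**LEMMA 5.** *For every $\epsilon>0$ there is a $\mu>0$ with the following property. Let $x_0,\dots,x_k$ have nonzero differences $s_n$ with $\|s_{n+1}\|\le\mu\|s_n\|$, and let*

$$\|f_{n+1}-f_n-B_0s_n\|\le\rho\|s_n\|\qquad(0\le n<k).$$

*Then some $C^\infty$ map $F$ satisfies $F(x_n)=f_n$ for $n\le k$, $J(x_0)=B_0$, and $\|J(x)-B_0\|\le(1+\epsilon)\rho$ everywhere.*

*Proof.* By the Hahn–Banach theorem, there are $A_n$ with $A_ns_n=f_{n+1}-f_n$ and $\|A_n-B_0\|\le\rho$. A slowly varying function of $\log|x|$ provides a smooth $\chi$ with values in $[0,1]$, supported in $\|x\|\le\frac12$, such that $\|x\|\,\|\nabla\chi(x)\|_*\le\epsilon/2$ and $\chi=1$ near $0$. Choose $0<\mu\le\frac14$ so that $\chi=1$ for $\|x\|\le2\mu$.

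Begin with $f_0+A_0(x-x_0)$, and for $n=1,\dots,k-1$ add

$$\chi\big((x-x_n)/\|s_{n-1}\|\big)\,(A_n-A_{n-1})(x-x_n).$$

Inductively, after stage $n$ the function equals $f_n+A_n(x-x_n)$ within distance $2\|s_n\|$ of $x_n$, and this ball contains the support of the next term. On the support of the $n$th term, the new Jacobian is a convex combination of $A_{n-1}$ and $A_n$, plus a matrix of norm at most $\epsilon\rho$. That support misses each $x_j$ with $j<n$, since $\|x_n-x_j\|\ge\frac23\|s_j\|$.

Finally add $\chi((x-x_0)/r)(B_0-A_0)(x-x_0)$, with $r$ so small that its support misses the other supports and the other points. ∎

**THEOREM 3.** *Let $d_1,d_2$ be the Banach–Mazur distances of the two norms from the Euclidean norm. Then $1\le\Delta\le d_1d_2$. Moreover, $\Delta=1$ if and only if both norms come from inner products.*

*Proof.* Lemma 5 with $k=1$ gives $\Delta\ge1$. Choose coordinates in the two spaces so that $|x|\le\|x\|\le d_i|x|$. Then $|y_n-B_0s_n|\le d_1\rho|s_n|$. By Lemma 1 we can keep $|W_n|\le d_1\rho$, and hence $\|W_n\|\le d_1d_2\rho$.

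Now suppose that one of the norms is not Euclidean. The unit ball of the matrix norm has $h(u,s)=\|u\|_*\|s\|$, which is not round. Its compressions by $U,S$ of rank two have interior points. By Lemmas 2 and 4, the ball is not linked.

Thus there are unit vectors $s,s'$ and vectors $z,z'$ of norm at most one such that no adjacent $W,W'$ of norm at most one satisfy

$$Ws=z,\qquad W's'=z'.\tag{11}$$

By compactness this remains true with the bound on $W,W'$ raised to some $c>1$, and with $z$ slightly changed. We may therefore assume that $z\ne0$.

Take $\epsilon$ and $\mu$ as in Lemma 5, and a nonsingular $T$ with $Ts'=z$. Give a method the data

$$B_0=\lambda T,\quad\lambda=c/\|z\|+1/\mu,\quad\rho=1+\epsilon,\quad x_0=0,\quad f_0=-B_0s.$$

Then $x_1=s$. Return $f_1=z$, so that $W_1=zv_0^T$.

If $\|W_1\|\le c$, then $|v_0^Ts'|\le c/\|z\|$. Since $B_1=T(\lambda I+s'v_0^T)$, the next step is $s_1=ts'$, where $t=-1/(\lambda+v_0^Ts')$ and $|t|\le\mu$. Return $f_2=f_1+B_0s_1+tz'$. Then $W_1,W_2$ are adjacent and satisfy (11), so $\|W_2\|>c$.

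Thus $\|W_1\|>c$ or $\|W_2\|>c$, and by Lemma 5 the run belongs to an admissible problem. Hence $\Delta\ge c/(1+\epsilon)$ for every $\epsilon>0$. ∎

For the $l_p$ norms the upper bound has the right order. We will use Kashin's theorem [10]: *there is an absolute constant $\kappa_0>0$ such that every $\mathbb R^m$ has a subspace of dimension at least $m/2$ on which $\|x\|_1\ge\kappa_0\sqrt m\,|x|$.*

**LEMMA 6.** *There is an absolute constant $\kappa_1>0$ with the following property. For $m\ge1$ and $1\le p\le\infty$, there are vectors $z_1,\dots,z_k$ in the unit ball of $l_p^m$ and a rule that assigns to any $w_1,\dots,w_{j-1}$, $j\le k$, a unit vector $\sigma_j\in l_p^m$ with $w_i^T\sigma_j=0$ for $i<j$. Whenever $w_j^T\sigma_j\ge\frac12$ for all $j$, the matrix $W=\sum_jz_jw_j^T$ satisfies*

$$\|W\|_p\ge\kappa_1m^{|1-2/p|}.$$

*Proof.* A subspace of dimension $e\ge1$ contains a vector of maximum norm one with at least $e$ coordinates equal to $\pm1$. Any extreme point of its intersection with the cube is such a vector.

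Let $p\le2$. Take $k=\lceil m/2\rceil$, and let $z_j$ be the $j$th coordinate vector. By the preceding remark we can choose $\sigma_j$ with $\|\sigma_j\|_\infty\le2m^{-1/p}$. Then $\|w_j\|_1\ge m^{1/p}/4$. Some column of $W$ therefore has $l_1$ norm at least $m^{1/p}/8$, and hence $l_p$ norm at least $m^{2/p-1}/8$.

Let $p>2$, and take $k=\lceil m/4\rceil$. By the same remark, Kashin's subspace contains orthogonal vectors $\zeta_1,\dots,\zeta_k$ with $\|\zeta_j\|_\infty=1$ and $|\zeta_j|^2\ge m/4$. Put $z_j=m^{-1/p}\zeta_j$.

Let $\Pi$ be the orthogonal projector onto the complement of the vectors $w_i,\sigma_i$, $i<j$. Its rank exceeds $m/2$, so some diagonal entry $\Pi_{ll}$ is at least $\frac12$. Put $\sigma_j=\Pi e_l/\|\Pi e_l\|_p$. Then $|\sigma_j|\le\Pi_{ll}^{-1/2}\le\sqrt2$.

Let $V$ have rows $w_j^T$, and let $S$ have the orthogonal columns $\sigma_j$. Since $|S|\le\sqrt2$,

$$m/8\le\operatorname{tr}(VS)\le\sqrt2\sum_l|Ve_l|.$$

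Each column of $W$ lies in Kashin's subspace, so $\|We_l\|_1\ge\frac12\kappa_0m^{1-1/p}|Ve_l|$. Summing over $l$, we find a row of $W$ with $l_1$ norm at least $\kappa_0m^{1-1/p}/23$. Its norm in the dual of $l_p$ is at least $\kappa_0m^{1-2/p}/23$, and this is a lower bound for $\|W\|_p$. ∎

**THEOREM 4.** *There is an absolute constant $\kappa>0$ such that, when both norms are the $l_p$ norm, $1\le p\le\infty$,*

$$\kappa N^{|1-2/p|}\le\Delta\le N^{|1-2/p|}.$$

*Proof.* The upper bound follows from Theorem 3, since $d_1=d_2\le N^{|1/2-1/p|}$. For the lower bound we may assume $N\ge3$, as $\Delta\ge1$. Suppose that a method keeps $\|W_n\|\le c$ on all admissible problems with $\rho=4$. We will steer its steps along the vectors of Lemma 6.

Put $m=\lfloor(N-1)/2\rfloor\ge N/4$. Split $\mathbb R^N$ into coordinate subspaces $E_1,E_2,E_3$ of dimensions $m,m,N-2m$, with projectors $P_1,P_2,P_3$. Place the vectors $z_j$ in $E_1$ and the vectors $\sigma_j,w_j$ in $E_2$, and fix a unit vector $e\in E_3$. For small $\tau>0$, let

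$$B_0=\tau^{-2}(P_1+P_3)+2cP_2,\qquad x_0=0,\qquad f_0=-B_0\sigma_1.$$

If $\|W_n\|\le c$, then $\|B_0^{-1}W_n\|\le\frac12$. So $B_n$ is nonsingular, and

$$\|B_n^{-1}x\|\le2\tau^2\|x\|\quad(x\in E_1\oplus E_3),\qquad\|B_nx\|\le3c\|x\|\quad(x\in E_2).\tag{12}$$

Below, the constants in $O(\cdot)$ depend only on $N$ and $c$.

For $j=1,\dots,k$, steps $2j-2$ and $2j-1$ both have *target* $\sigma_j$. We show inductively that $s_n=t_n\hat s_n$, where $\hat s_n$ is within $O(\tau)$ of its target and $0\ne t_{n+1}=O(\tau)t_n$. We also show that $\|W_n\|\le c$ and that $\hat v_n=t_nv_n$ is $O(1)$. Initially $t_0=1$ and $\hat s_0=\sigma_1$.

The rule of Lemma 6 is applied to $w_j=P_2\hat v_{2j-2}$. Since $\hat v_n^T\hat s_n=1$, the induction gives

$$w_j^T\sigma_j=1+O(\tau).\tag{13}$$

Consider step $n$, with target $\sigma_j$. The target $\sigma$ of the following step is already determined; at the last step take $\sigma=\sigma_k$. Return the value $f_{n+1}=t_nr_n$, where

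$$r_n=a_n+b_n+\tau B_n\sigma,\qquad b_n=\pm e-P_3W_n\hat s_n.$$

Here $a_n=z_j$ for even $n$ and $a_n=0$ for odd $n$, and the sign is chosen so that $\|b_n\|\ge1$.

We first check that this value is admissible. Since $W_n=\sum_{i<n}r_i\hat v_i^T$, (12) gives

$$(P_1+P_2)W_n=\sum_{i<n}a_i\hat v_i^T+O(\tau).\tag{14}$$

Use $f_n=-B_ns_n$, (13), (14), and $w_i^T\sigma_j=0$ for $i<j$. For either parity of $n$, we obtain

$$(f_{n+1}-f_n-B_0s_n)/t_n=r_n+W_n\hat s_n=z_j\pm e+O(\tau).$$

For small $\tau$ this has norm at most $3\|\hat s_n\|$. By Lemma 5 with $\epsilon=\frac13$, the run so far belongs to an admissible problem with $\rho=4$. Hence $\|W_{n+1}\|\le c$. Since $\|r_n\|\ge\|P_3r_n\|\ge\frac12$, it follows that $\|\hat v_n\|_*\le4c$.

Next, $B_{n+1}=B_n+r_n\hat v_n^T$ implies

$$(1+\tau\hat v_n^T\sigma)\,r_n=a_n+b_n+\tau B_{n+1}\sigma.$$

So $s_{n+1}=-t_nB_{n+1}^{-1}r_n=t_{n+1}\hat s_{n+1}$, where

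$$t_{n+1}=\frac{-\tau t_n}{1+\tau\hat v_n^T\sigma},\qquad\hat s_{n+1}=\sigma+\tau^{-1}B_{n+1}^{-1}(a_n+b_n)=\sigma+O(\tau)$$

by (12). This completes the induction.

Finally, (14) gives $P_1W_{2k}P_2=\sum_jz_jw_j^T+O(\tau)$. By (13) and Lemma 6,

$$c\ge\kappa_1m^{|1-2/p|}-O(\tau).$$

Letting $\tau\to0$, and recalling that $\rho=4$ and $m\ge N/4$, we obtain $\Delta\ge\kappa_1N^{|1-2/p|}/16$. ∎

## 5. Concluding Remarks.

In the $l_2$ norm the path length can indeed be removed from (3), though by a different choice of $v_n$. Suppose that $|B_0-J(x_0)|\le\delta$ and $|J(x)-J(x_0)|\le K|x-x_0|$. Lemma 1, used with increasing radii, gives

$$|B_n-J(x_n)|\le2\delta+2K\max_{j\le n}|x_j-x_0|.$$

In the $l_1$ and maximum norms, Theorem 4 shows that the underlying bound on $B_n-B_0$ must lose a factor of order $N$.

The obstruction is peculiar to rank one. Put $B_{n+1}=B_0+(y_n-B_0s_n)v^T$, with $v^Ts_n=1$ and $\|v\|_*=1/\|s_n\|$. These corrections have rank at most two and lose nothing in any norm, although they forget all earlier steps.

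The lower bounds of Section 4 concern the matrices, and do not assert that the iterates diverge. The proof of Theorem 4 uses an ill-conditioned $B_0$, and we do not know the correct order when $B_0=I$ is prescribed.

We have also not classified unbounded sets beyond Theorem 2. Read on graphs, heredity resembles the axiom by which Buekenhout and Shult [3] characterized polar spaces, and their theory may be the right setting for that problem.
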